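# The price of simultaneous optimality in metric φ-divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Different φ-divergence criteria may prefer different density estimates. This paper determines how much is lost when one estimate must serve all metric divergences, i.e. all those having a power which is a metric. For every class of densities on $\mathbb R^d$ and $n\ge2$ i.i.d. observations, one estimate has maximal expected error at most $C\sqrt{\log n}$ times the minimax error in every metric divergence. The constant depends only on the metric exponent, and there is no remainder term. For rules selecting a member of a finite class the factor is of order $\log n$. A constant factor is achieved with order $n\log n$ observations. All three orders are exact in the worst case over the classes. For the Österreicher–Vajda family together with the information divergence, an absolute constant is achieved with the original $n$ observations. Finally, a symmetric divergence can always be optimized jointly with the total variation, up to a constant factor, if and only if it is equivalent to a metric divergence.

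**AMS subject classification:** 62G07, 62C20.

**Key Words:** Density estimation, Divergence error criteria, Simultaneous minimaxity, Selection and combination of estimates.

## 1 Introduction and basic concepts

Let $X_1,X_2,\dots$ be independent observations with a common density $f$ from a *model* $\mathcal F$, which may be any nonempty set of probability densities on $\mathbb R^d$. An *estimate* is a probability density $g$ depending measurably on the observations. A *selection rule* is an estimate with values in $\mathcal F$. The errors are φ-divergences

$$D_\phi(f,g)=\int\Delta_\phi(f,g),\qquad \Delta_\phi(x,y)=y\,\phi(x/y),$$

where $\phi\ge0$ is convex and vanishes only at $1$, with the usual limits for $xy=0$. The *maximal risk* and the *minimax risk* are

$$R(g,\phi)=\sup_{f\in\mathcal F}E_fD_\phi(f,g),\qquad R_n(\phi)=\inf_gR(g,\phi),$$

the infimum being over the estimates based on $n\ge2$ observations.

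We call $\phi$ *symmetric* if $\phi(t)=t\phi(1/t)$, and *metric* if in addition $D_\phi^\pi$ is a metric for some $\pi>0$. Österreicher and Vajda (2003) and Vajda (2009) introduced the metric functions

$$\phi_\alpha(t)=\frac{|\alpha|}{\alpha(\alpha-1)}\Big(2^{\alpha-1}(t+1)-(t^{1/\alpha}+1)^\alpha\Big),\qquad\alpha\in\mathbb R,\tag{1}$$

defined by limits for $\alpha=0,1$. Up to constant multiples they give the total variation $V=\int|f-g|$, the squared Hellinger distance $H^2=\int(\sqrt f-\sqrt g)^2$, and the Le Cam and Jensen–Shannon divergences. The information divergence $I=\int f\ln(f/g)$ is not metric.

Devroye and Lugosi (2001) showed how to choose between two estimates when the criterion is $V$. Berlinet and Vajda (2008) extended their inequality to metric divergences. They also found that two such criteria can order the same two estimates in opposite ways, and therefore proposed a separate rule for each $\phi$. We ask how far the estimate really has to depend on $\phi$. Optimality in one criterion does not by itself carry over to another.

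**Example 1.** Let $\mathcal F$ consist of the densities on $[0,2)$ which are constant on $[0,1)$ and on $[1,2)$. Then $R_n(V)\asymp n^{-1/2}$ and $R_n(H^2)\asymp n^{-1}$. Move a fraction $n^{-1/2}$ of the mass of the histogram outside $[0,2)$. The resulting estimate keeps the optimal rate in $V$ and loses a factor $\sqrt n$ in $H^2$.

The main result is that every model admits one estimate $f_n^*$, based on $n$ observations, such that

$$R(f_n^*,\phi)\le C_\pi\sqrt{\log n}\;R_n(\phi)\qquad\text{for all metric }\phi,\tag{2}$$

and that the order $\sqrt{\log n}$ cannot be improved. The table lists the exact worst-case orders of the factor multiplying $R_n(\phi)$. Each is an upper bound on every model (every finite model for selection rules).

| Procedure | Family (1) | All metric $\phi$ |
|---|---|---|
| Selection rule, $n$ observations | $\log n$ | $\log n$ |
| Arbitrary estimate, $n$ observations | $1$ | $\sqrt{\log n}$ |

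Multiplying the sample size by a constant does not remove the factor in (2). A bounded factor requires order $n\log n$ observations, and this many suffice.

The earlier theory for general models treats one loss at a time. Bousquet, Kane and Moran (2019) found the optimal constants in the Devroye–Lugosi problem. Baraud, Birgé and Sart (2017) treated the Hellinger loss and Baraud (2021) several other losses. Their oracle inequalities contain additive terms which may exceed the minimax risk of a given model.

Simultaneous optimality has been studied for particular models. Donoho, Johnstone, Kerkyacharian and Picard (1995) and Schmidt-Hieber (2013) treated many norms at once over smoothness classes. Cai (2012) surveys the conflict between global and pointwise losses, and Han (2020) proved a limitation for estimating many functionals of a discrete distribution. A related question for proper losses in online forecasting is studied in the preprint arXiv:2612.25866. We know of no earlier result of the type (2), where the model is arbitrary and its minimax risks need not be known.

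Section 2 prepares the tools. Sections 3 and 4 prove the upper bounds, Section 5 the lower bounds, and Section 6 shows why metricity is needed. Our procedures are built from nearly minimax estimates for the individual criteria, and no claim is made about their computation.

## 2 Metric criteria and their profiles

For symmetric $\phi$ we use the following notions and properties. Here $D_\phi$ is also applied to nonnegative integrable functions which are not densities.

**(i)** The *profile* of $\phi$ is $\psi(b)=\phi(1-b)$, $0\le b\le1$. It is convex with $\psi(0)=0$, so that $\psi(b)/b$ is nondecreasing. Every continuous convex $\psi\ge 0$ vanishing only at $0$ is the profile of a symmetric $\phi$. The *relative distance* $\delta(x,y)=|x-y|/(x\vee y)$, with $\delta(0,0)=0$, is a metric on $[0,\infty)$, and

$$\Delta_\phi(x,y)=(x\vee y)\,\psi(\delta(x,y))\le\psi(1)|x-y|.\tag{3}$$

**(ii)** By *Jensen's inequality*, for a set $B$ with $W=\int_Bf\vee g>0$,

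$$\int_B\Delta_\phi(f,g)\ge W\,\psi\Big(\frac1W\int_B|f-g|\Big).\tag{4}$$

In particular, $D_\phi(f,g)\ge\psi(V(f,g)/2)$ for densities $f,g$.

**(iii)** We call $\phi$ *doubling*, with constant $\kappa<\infty$, if it is symmetric and $\psi(b)\le\kappa\psi(b/2)$ for $0<b\le1$.

The signs $\lesssim$ and $\asymp$ hide absolute constants, and $\lesssim_\kappa$ hides a constant depending only on $\kappa$. We write $\bar h=h/\int h$, taking for $\bar h$ a fixed density when $\int h=0$.

**Lemma 1.** (a) A metric $\phi$ is doubling, with $\kappa$ depending only on $\pi$.

(b) For a doubling $\phi$ there is a metric $\tilde\phi$ with $\tilde\phi\le\phi\le\kappa\tilde\phi$.

(c) For a doubling $\phi$, a density $f$ and integrable $g,h\ge0$,

$$D_\phi(f,h)\le2\kappa\,[D_\phi(f,g)+D_\phi(g,h)],\qquad D_\phi(f,\bar h)\le4\kappa D_\phi(f,h).\tag{5}$$

**Proof.** (a) Let $b\le1/2$ and $t_i=(1-b/2)^i/2$. Let $p_i$ take the values $t_i$ and $1-t_i$ on two disjoint unit cubes. Then $\delta(p_i,p_{i+1})\le b/2$ and $V(p_i,p_{i+1})=t_ib$, so that $D_\phi(p_i,p_{i+1})\le2t_i\psi(b/2)$. By the triangle inequality,

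$$\tfrac12\psi\big(1-(1-b/2)^m\big)\le D_\phi(p_0,p_m)\le\Big[\sum_{i<m}(1-b/2)^{i\pi}\Big]^{1/\pi}\psi(b/2).$$

The choice $m=3$ gives doubling for $b\le1/2$. The choice $b=1/2$, $m\to\infty$ bounds $\psi(1)/\psi(1/4)$ and covers the remaining $b$.

(b) Let $\tilde\psi=\psi$ on $[0,1/2]$, continued by its left tangent at $1/2$. Then $\tilde\psi\le\psi\le\kappa\tilde\psi$. Since $b\psi'(b)\le\psi(2b)$ for $b\le 1/2$, we have $b\tilde\psi'(b)\le2\kappa\tilde\psi(b)$ on $(0,1)$. Put $\pi=1/(2\kappa)$. Logarithmic differentiation and $1-t^\pi\le\pi t^{\pi-1}(1-t)$ show that $(1-t^\pi)^{1/\pi}/\tilde\phi(t)$ is nonincreasing on $[0,1)$. By Kafka, Österreicher and Vincze (1991), this property of a symmetric $\tilde\phi$ implies that $D_{\tilde\phi}^\pi$ is a metric.

(c) Let $x\ge z\ge0$. If $y\ge x/2$, then $x\vee y$ and $y\vee z$ are at least $x/2$, and one of $\delta(x,y),\delta(y,z)$ is at least $\delta(x,z)/2$. If $y<x/2$, then $\Delta_\phi(x,y)\ge x\psi(1/2)\ge\Delta_\phi(x,z)/\kappa$. In both cases $\Delta_\phi(x,z)\le2\kappa[\Delta_\phi(x,y)+\Delta_\phi(y,z)]$, which gives the first inequality. The second follows because $D_\phi(h,\bar h)=\Delta_\phi(\int h,1)\le D_\phi(h,f)$ by the convexity and homogeneity of $\Delta_\phi$. ∎

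The next lemma is proved in the Appendix.

**Lemma 2.** Let $\Phi$ be a set of doubling functions and $B:\Phi\to[0,\infty)$. Suppose that for all finite $\mathcal F'\subset\mathcal F$, finite $\Phi'\subset\Phi$ and $\varepsilon>0$, some estimate based on $N$ observations satisfies $E_fD_\phi(f,g)\le B(\phi)+\varepsilon$ on $\mathcal F'\times\Phi'$. Then some estimate based on $N$ observations satisfies $R(g,\phi)\le4\kappa B(\phi)$ for all $\phi\in\Phi$.

We say that we are in the *standard situation* if $\mathcal F$ and $\Phi$ are finite, and each $\phi\in\Phi$ is doubling and has an estimate $g_\phi$, based on $n$ observations, with

$$R(g_\phi,\phi)\le1.\tag{6}$$

Dividing $\phi$ by $R_n(\phi)+\varepsilon$ achieves (6) without changing $\kappa$. Hence, by Lemma 2, a bound $R(g,\phi)\lesssim_\kappa c_n$ in the standard situation yields an estimate with $R(g,\phi)\lesssim_\kappa c_nR_n(\phi)$ for arbitrary $\mathcal F$ and $\Phi$.

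## 3 Clipping rule

This section splits the error according to its relative size and lets a different estimate control each size. Put $K=1+\lceil\log_2n\rceil$ and

$$b_j=2^{-j-3},\qquad T_j(f,g)=\int(f\vee g)\,\mathbf 1\{\delta(f,g)>b_j\},\qquad1\le j\le K.$$

Since $\psi(b_{j+1})\le\psi(b_j)/2$, we have

$$\sum_j\psi(b_j)T_j(f,g)\le2D_\phi(f,g).\tag{7}$$

For densities $g_1,\dots,g_K$ put $h_1=g_1$, and let $h_{j+1}(y)$ be the point nearest to $g_{j+1}(y)$ in the interval $\{z:\delta(z,h_j(y))\le2b_j\}$. The *clipping rule* is

$$G(g_1,\dots,g_K)=\bar h_K.$$

It does not depend on $\phi$. It is a pointwise relative of the method of Lepskii (1990) and of the intersection of confidence intervals in Devroye, Lerasle, Lugosi and Oliveira (2016).

**Lemma 3.** For every density $f$ and every doubling $\phi$,

$$D_\phi(f,G)\lesssim_\kappa\sum_{j<K}\psi(b_j)T_j(f,g_j)+\min\{D_\phi(f,g_K),\psi(b_K)\}.\tag{8}$$

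**Proof.** By (5) it suffices to bound $D_\phi(f,h_K)$. Note that $\delta(h_j,h_K)\le4b_j\le1/4$. At a given point, let $j$ be the first index with $\delta(f,g_j)>b_j$. By induction and the triangle inequality for $\delta$, we have $h_i=g_i$ for all $i<j$.

If there is no such index, then $h_K=g_K$ and $\delta(f,g_K)\le b_K$. These points contribute at most twice the minimum in (8).

If $j=1$, then $h_K\le2g_1$ and $\Delta_\phi(f,h_K)\le2(f\vee g_1)\psi(1)\le2\kappa^4(f\vee g_1)\psi(b_1)$.

If $j\ge2$, then $\delta(f,h_K)\le5b_{j-1}=10b_j<1/2$, so that $\Delta_\phi(f,h_K)\le2\kappa^4f\,\psi(b_j)$.

Thus the points with index $j$ contribute at most $2\kappa^4\psi(b_j)T_j(f,g_j)\le 2\kappa^4D_\phi(f,g_j)$. For $j=K$ they also contribute at most $2\kappa^4\psi(b_K)$. ∎

In the standard situation put $M_j=\max_{\phi\in\Phi}\psi(b_j)$, and let $e_j=g_\phi$ for a maximizing $\phi$. By (6),

$$E_fT_j(f,e_j)\le1/M_j,\qquad f\in\mathcal F.\tag{9}$$

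Let $e$ be a member of $\mathcal F$ nearest to $e_K$ in $V$, and put $U(f)=\mathbf 1\{V(f,e)>1/n\}$. The next lemma is the reason why no remainder term appears in (2).

**Lemma 4.** In the standard situation, let $f,f'\in\mathcal F$ and $\phi\in\Phi$. If $V(f,f')\le1/n$, then $D_\phi(f,f')\le8\kappa$. Moreover,

$$\min\{D_\phi(f,e),\psi(b_K)\}\le8\kappa+M_KU(f),\qquad E_fU(f)\le1/M_K.\tag{10}$$

**Proof.** We use Le Cam's two-point argument. If $V(f,f')\le1/n$, the minimum of the two joint densities of the sample has integral at least $1/2$. Integrating $D_\phi(f,f')\le2\kappa[D_\phi(f,g_\phi)+D_\phi(f',g_\phi)]$ against this minimum gives $D_\phi(f,f')\le8\kappa$. This also proves the first part of (10).

If $U(f)=1$, then $V(f,e_K)>1/(2n)\ge2b_K$. For the $\phi$ defining $e_K$, (4) then gives $D_\phi(f,e_K)\ge M_K$. Markov's inequality completes the proof. ∎

Consequently there are constants $A_\kappa$ such that, for any possibly randomized estimates $g_1,\dots,g_{K-1}$, the estimate $G=G(g_1,\dots,g_{K-1},e)$ satisfies

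$$E_fD_\phi(f,G)\le A_\kappa\Big[1+\sum_{j<K}\psi(b_j)E_fT_j(f,g_j)\Big].\tag{11}$$

The choice $g_j=e_j$ gives the order $\log n$. To reach $\sqrt{\log n}$ we compare it, for each $j$, with a draw from a posterior distribution.

**Theorem 1.** For every model and every $n\ge2$ there is an estimate $f_n^*$, based on $n$ observations, such that

$$R(f_n^*,\phi)\lesssim_\kappa\sqrt{\log n}\;R_n(\phi)$$

for all doubling $\phi$. In particular, (2) holds.

**Proof.** Consider the standard situation and a probability distribution $w$ on $\mathcal F\times\Phi$. Draw $(f,\phi)$ from $w$, and then the sample $X$ from $f$. Let $f'$ be a fresh draw from the conditional law of $f$ given $X$. For $j<K$ put

$$m_j=E\Big[\frac{\psi(b_j)}{\kappa M_j}\Big],\qquad t_j=M_j\,E\,T_j(f,f'),$$

where $\psi$ and $\kappa$ belong to the random $\phi$.

The pairs $(f,X)$ and $(f',X)$ have the same law. So for every *fixed* $\phi_0\in\Phi$, with profile $\psi_0$ and constant $\kappa_0$, (5) and (6) give $E\,D_{\phi_0}(f,f')\le4\kappa_0$. By (7),

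$$\sum_{j<K}\frac{\psi_0(b_j)}{\kappa_0M_j}\,t_j\le8.$$

Averaging $\phi_0$ over the second marginal of $w$ yields $\sum_jm_jt_j\le8$.

By (9), conditioning on $(f,\phi)$, and by $\psi(b_j)/\kappa\le M_j$, respectively,

$$E\Big[\frac{\psi(b_j)}\kappa T_j(f,e_j)\Big]\le m_j,\qquad E\Big[\frac{\psi(b_j)}\kappa T_j(f,f')\Big]\le t_j.$$

Take $g_j=e_j$ if $m_j\le t_j$, and $g_j=f'$ otherwise. By (11) and the Cauchy–Schwarz inequality,

$$E\,\frac{D_\phi(f,G)}{\kappa A_\kappa}\le1+\sum_{j<K}\min(m_j,t_j)\le1+\sum_{j<K}\sqrt{m_jt_j}\le1+\sqrt{8K}.\tag{12}$$

By convexity, (12) remains true for the nonrandomized estimate $E[G\mid X]$.

Finally, consider the vectors in $\mathbb R^{\mathcal F\times\Phi}$ which dominate $\big(E_fD_\phi(f,g)/(\kappa A_\kappa)\big)_{f,\phi}$ for some estimate $g$. They form a convex set. If this set contained no vector with all coordinates below $2+\sqrt{8K}$, a separating hyperplane would give a distribution $w$ contradicting (12). ∎

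The logarithm disappears for many one-parameter families. Call a set $\Phi$ of symmetric functions *ordered* if the ratio of any two of its profiles is monotone on $(0,1]$.

**Theorem 2.** For every ordered set $\Phi$ of doubling functions, every model and every $n\ge2$, there is an estimate $f_n^*$, based on $n$ observations, with $R(f_n^*,\phi)\lesssim_\kappa R_n(\phi)$ for all $\phi\in\Phi$.

**Proof.** We use a partition similar to the discretizing sequences of interpolation theory (Janson (1981)). In the standard situation put $a_\phi(j)=\psi(b_j)/M_j\in(0,1]$. As a minimum of monotone sequences, $a_\phi$ is unimodal.

Divide $\{1,\dots,K-1\}$ from left to right into intervals $J_1,\dots,J_m$. Make each $J_c$ as long as possible, subject to the existence of $\theta_c\in\Phi$ with $a_{\theta_c}\ge1/2$ on $J_c$. Let $j_c=\min J_c$. By maximality and unimodality, no $\theta\in\Phi$ has $a_\theta\ge1/2$ at both $j_c$ and $j_{c+1}$.

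Fix $\phi$ and put $x_c=a_\phi(j_c)$. For $1<c<m$ choose $\theta$ with $a_\theta(j_c)=1$, so that $a_\theta(j_{c\pm1})<1/2$. The monotone ratio $a_\phi/a_\theta$ equals $x_c$ at $j_c$, and so is at most $x_c$ at one of $j_{c\pm1}$. Therefore

$$\min(x_{c-1},x_{c+1})\le x_c/2.$$

The sequence $x_c$ is unimodal and bounded by $1$. It thus at least halves at each step away from the two neighbours of its maximum, and $\sum_cx_c\le5$. Consider the interval containing a maximizer of $a_\phi$. To its left $\max_{J_c}a_\phi\le x_{c+1}$, and to its right $\max_{J_c}a_\phi\le x_c$. Hence $\sum_c\max_{J_c}a_\phi\le6$.

Take $g_j=g_{\theta_c}$ for $j\in J_c$. By (6) and (7) applied to $\theta_c$,

$$\sum_{j\in J_c}\psi(b_j)E_fT_j(f,g_j)\le2\max_{J_c}\frac{a_\phi}{a_{\theta_c}}\le4\max_{J_c}a_\phi.$$

So the sum in (11) is at most $24$. ∎

**Example 2.** The Matusita divergences $\int|f^a-g^a|^{1/a}$, $0<a\le1$, are the conflicting criteria of Berlinet and Vajda (2008). Their profiles lie between $(ab)^{1/a}$ and $b^{1/a}$, and the powers of $b$ are ordered. So on every model one estimate is minimax for all of them, up to factors depending only on $a$.

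The information divergence can be added in both theorems.

**Lemma 5.** For every estimate $g$ based on $n$ observations there is another one, $g'$, with $R(g',\phi)\lesssim_\kappa R(g,\phi)$ for all doubling $\phi$ and $R(g',I)\lesssim R_n(I)+R(g,H^2)$.

**Proof.** Put $\iota(x,y)=x\ln(x/y)-x+y\ge0$. Then $\iota(x,y)\lesssim(\sqrt x-\sqrt y)^2$ for $x\le2y$, and $y\lesssim\iota(x,y)$ for $y>2x$. Let

$$a=\sup_fE_f\int(f\vee g)\mathbf 1\{\delta(f,g)>1/2\}.$$

Then $a\psi(1/2)\le R(g,\phi)$, and in particular $a\lesssim R(g,H^2)$. If $a=0$ or $R_n(I)=\infty$, take $g'=g$. Otherwise choose an estimate $q$ with $R(q,I)\le r:=R_n(I)+a$, and put

$$v=(a/r)\,q\,\mathbf 1\{q>4g\},\qquad h=g+v,\qquad g'=\bar h.$$

Where $q>4g$, either $q>2f$, or both $q\le2f$ and $f>2g$. Hence $E_f\int v\lesssim(a/r)(r+a)\lesssim a$, and the first claim follows from (3) and (5).

Next, $I(f,\bar h)\le\int\iota(f,h)$. Where $f\le2g$, we have $\iota(f,h)\lesssim(\sqrt f-\sqrt g)^2+v$. Where $f>2g$, the bound $h\ge aq/(4r)$ gives

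$$\iota(f,h)\le f\ln(4r/a)+\iota(f,q)+f+v.$$

Thus $R(g',I)\lesssim R(g,H^2)+a\ln(4r/a)+r$, and $a\ln(4r/a)\le4r$. ∎

**Corollary 1.** There is an absolute constant $C$ such that, for every model and every $n\ge2$, one estimate based on $n$ observations satisfies

$$R(f_n^*,I)\le CR_n(I)\qquad\text{and}\qquad R(f_n^*,\phi_\alpha)\le CR_n(\phi_\alpha)\quad\text{for all }\alpha\in\mathbb R.$$

The estimate of Theorem 1 can be chosen to satisfy also $R(f_n^*,I)\le C\sqrt{\log n}\,R_n(I)$.

**Proof.** The profiles $b^2/(b+\vartheta)$, $0\le\vartheta\le1$, are convex, ordered and doubling with $\kappa=4$. Apply Theorem 2 to them, and use Theorem A1 of the Appendix, Lemma 5 and $H^2\le I$. For the last claim apply Lemma 5 to the estimate of Theorem 1. ∎

## 4 Selection rules

We now require the estimate to be a member of the model. We also show how many observations remove the logarithmic factor.

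**Theorem 3.** Let $\mathcal F$ be finite and $n\ge2$.

(a) Some selection rule based on $n$ observations satisfies $R(f^*,\phi)\lesssim_\kappa(\log n)R_n(\phi)$ for all doubling $\phi$.

(b) Some selection rule based on $n(\lceil\log_2n\rceil+6)$ observations satisfies $R(f^*,\phi)\lesssim_\kappa R_n(\phi)$ for all doubling $\phi$.

For an arbitrary model, (b) holds with an estimate in place of a selection rule.

**Proof.** The risks of a selection rule are linear in the matrix $\big(P_f(f^*=f')\big)_{f,f'}$. For finitely many atomless laws the set of such matrices is compact (Dvoretzky, Wald and Wolfowitz (1951)). It therefore suffices to treat the standard situation. The last assertion then follows from Lemma 2.

(a) Let $f^*$ minimize over $f'\in\mathcal F$ the score

$$Z(f')=\sum_{j<K}M_jT_j(f',e_j)+M_KU(f').$$

By (9) and (10), $E_fZ(f)\le K$. By (8) and (10), $G=G(e_1,\dots,e_{K-1},e)$ satisfies $D_\phi(f',G)\lesssim_\kappa1+Z(f')$ for every $f'\in\mathcal F$. Applying this to $f$ and $f^*$ and using (5), we get $D_\phi(f,f^*)\lesssim_\kappa1+Z(f)$.

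(b) Let the *type* of $\phi$ consist of $\ell=\lceil\log_2\kappa\rceil\ge1$ and the integers

$$\Big\lfloor\frac1\ell\log_2\frac{\psi(1)}{\psi(2^{-i})}\Big\rfloor,\qquad0\le i\le K+3.$$

Their increments are $0$ or $1$, so there are at most $2^{K+3}$ types for each $\ell$. From each type occurring in $\Phi$ choose a representative $\theta$ with the largest value of the profile at $1$.

If $\theta$ represents $\phi$ and has profile $\psi_\theta$, then $\psi\le4^\ell\psi_\theta$ on $[b_K,1]$. Hence $D_\phi\le4^\ell[D_\theta+2\psi_\theta(b_K)]$. Using (4) when $V(f,f')\ge2b_K$ and Lemma 4 otherwise, we obtain

$$D_\phi(f,f')\lesssim_\kappa1+D_\theta(f,f'),\qquad f,f'\in\mathcal F.\tag{13}$$

We now take medians over blocks, as in Hsu and Sabato (2016). Let $L\in\{K+4,K+5\}$ be odd, and compute copies $g_\theta^1,\dots,g_\theta^L$ from disjoint blocks of $n$ observations. Let $f^*$ minimize

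$$Z(f')=\max_\theta\ \frac1{\ell_\theta}\operatorname*{median}_{i\le L}D_\theta(f',g_\theta^i),$$

the maximum being over the representatives. For $t\ge1$, Markov's inequality and a union bound give

$$P_f(Z(f)>t)\le\sum_{\ell\ge1}2^{K+3}\,2^L(\ell t)^{-L/2}\le(16/t)^{L/2}.$$

As $L\ge6$, this yields $E_fZ(f)\le24$. For each $\theta$ there is a block $i$ in which neither $D_\theta(f,g^i_\theta)$ nor $D_\theta(f^*,g^i_\theta)$ exceeds its median. By (5), $D_\theta(f,f^*)\le2^{\ell+2}\ell\,Z(f)$ with $\ell=\ell_\theta$, and (13) completes the proof. ∎

## 5 Lower bounds

Theorems 1 and 3 are already sharp for mixtures of the functions (1). For a nonempty set $J$ of positive integers put

$$\phi^J=\sum_{j\in J}2^{-j}\,\frac{\phi_{\alpha_j}}{\phi_{\alpha_j}(0)},\qquad\alpha_j=4^{-j},$$

with divergence $D^J$ and profile $\psi^J$. For $0<\alpha\le2$ the root $D_{\phi_\alpha}^{1/2}$ is a metric (Österreicher and Vajda (2003)). By Minkowski's inequality, every $\phi^J$ is metric with $\pi=1/2$. By Theorem A1,

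$$\psi^J(4^{-i})\asymp8^{-i}\sum_{j\in J}2^{-|i-j|},\qquad\psi^J(1)=\sum_{j\in J}2^{-j}\le1.\tag{14}$$

**Theorem 4.** The following hold with an absolute $c>0$ and with finite models on $\mathbb R$ having positive minimax risks.

(a) For every integer $L\ge1$ and all $n\ge n_0(L)$ there is a model on which every estimate $g$ based on $Ln$ observations satisfies, for some $J$,

$$R(g,\phi^J)\ge\frac cL\sqrt{\log n}\;R_n(\phi^J).$$

(b) For every $A>0$ there is $c_A>0$ such that, for all large $n$, there is a model on which every estimate $g$ based on at most $c_An\log n$ observations satisfies $R(g,\phi^J)\ge A\,R_n(\phi^J)$ for some $J$.

(c) For all large $n$ there is a model on which every selection rule based on $n$ observations satisfies $R(f^*,\phi_\alpha)\ge c(\log n)R_n(\phi_\alpha)$ for some $\alpha\in(0,1)$.

**Proof.** Each member of the model will be paired with its own loss, a device also used by Han (2020).

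*The model.* Put $k=\lfloor(\log_2n)/10\rfloor$ and $\eta=(\ln n)/n$. Let $\mathcal S$ be a family of at most $2^k$ subsets of $\{k+1,\dots,2k\}$, each with $s$ elements. Let $1<\rho\le k$ and $\tau=1-\rho^{-1/n}\le\eta$.

Choose disjoint subintervals of $[0,1]$ as follows: for each $S\in\mathcal S$ a *hole* $H_S$ of length $\tau$, and for each $j\in S$ an interval $B_{j,S}$ of length $\eta8^j$, said to have *level* $j$. This is possible for large $n$, since the total length is at most $3\eta2^{7k}\to0$. Let $\sigma_{j,S}$ equal $+1$ and $-1$ on the two halves of $B_{j,S}$ and vanish elsewhere. The model consists of the densities

$$f_S=u_S+\sum_{j\in S}4^{-j}\sigma_{j,S},\qquad u_S=\mathbf 1_{[0,1+\tau]\setminus H_S}.$$

Their supports overlap, so the minimax risks are positive by the two-point argument of Lemma 4. Let $u=\mathbf 1_{[0,1]}$ and $\langle J,S\rangle=\sum_{j\in J}\sum_{i\in S}2^{-|i-j|}$. By (14),

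$$D^J(f_S,u)\lesssim\eta\,[\langle J,S\rangle+\psi^J(1)].\tag{15}$$

Under $f_S$ the hole $H_S$ contains no observation. With $n$ observations, each other hole is empty with probability $1/\rho$.

Let $P_S$ and $Q_S$ be the laws of $N\le Ln$ observations from $f_S$ and $u_S$, where $L\le k$. Since $I(f_S,u_S)\le\int(f_S-u_S)^2\le\eta2^{-k}$ and $N\eta2^{-k}\to0$, Pinsker's inequality gives

$$|P_S(E)-Q_S(E)|\le1/8\tag{16}$$

for all events $E$ when $n$ is large. Each $Q_S$ has a density bounded by the indicator of $[0,1+\tau]^N$. Hence, for disjoint events $E_S$,

$$\sum_SQ_S(E_S)\le(1+\tau)^N\le\rho^L.\tag{17}$$

*A general bound.* Suppose that

$$\rho\le s,\qquad\langle S,S'\rangle\le s/\rho\ \text{ for }S\ne S',\qquad|\mathcal S|\ge2k\rho^L.\tag{18}$$

For the criterion $D^S$, use $f_S$ if $H_S$ is empty after $n$ observations, and $u$ otherwise. This estimate makes no error under $f_S$. Under $f_{S'}$ its risk is at most $D^S(f_{S'},u)+\rho^{-1}D^S(f_{S'},f_S)$. By (15), the triangle inequality and $\langle S,S\rangle\le3s$,

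$$R_n(\phi^S)\lesssim\eta s/\rho\qquad\text{for every }S\in\mathcal S.\tag{19}$$

Now let $g$ be any estimate based on $N$ observations. Call $B=B_{j,S}$ *matched* if $\int_B|g-f_S|<4^{-j}|B|/2$. Say that $S$ *owns* level $j\in S$ if $B_{j,S}$ is the only matched interval of that level.

If $S$ does not own $j\in S$, then either its own interval is unmatched or another interval of level $j$ is matched. In both cases some interval $B$ of level $j$ has $\int_B|g-f_S|\ge4^{-j}|B|/2$. Also $|B|\le\int_Bf_S\vee g\le|B|+\int_B|g-f_S|$. By (4) and (14), $B$ contributes at least $|B|\,\psi^S(4^{-j-1})\gtrsim\eta$ to $D^S(f_S,g)$.

Each level has at most one owner. By (17) and (18),

$$\sum_SQ_S(S\text{ owns some level})\le k\rho^L\le|\mathcal S|/2.$$

By (16), some $S$ owns no level with $P_S$-probability at least $3/8$. For this $S$,

$$R(g,\phi^S)\gtrsim\eta s\gtrsim\rho\,R_n(\phi^S).\tag{20}$$

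*Choice of $\mathcal S$.* If $2qs\le k$, associate with $a\in\{0,\dots,q-1\}^s$ the set $S_a=\{k+2qx+a_x+1:0\le x<s\}$. Elements with different $x$ are more than $q$ apart, and $2^{1-q}\le1/q$. Therefore

$$\langle S_a,S_{a'}\rangle\le\sum_x2^{-|a_x-a'_x|}+s/q.\tag{21}$$

(a) We use a polynomial design in the manner of Nisan and Wigderson (1994). Take a prime $q$ between $\sqrt{k/8}$ and $\sqrt{k/2}$, and put $s=q$, $m=L+3$. Let $a$ run through the value tables of the polynomials modulo $q$ of degree at most $m$ with zero constant term. The difference of two of them is nonconstant and takes each value at most $m$ times. Thus (21) is at most $3m+1$.

Put $\rho=q/(3m+1)$. For large $n$ we have $\rho>1$ and $2k\rho^L\le16q^{L+2}\le q^m=|\mathcal S|\le2^k$. So (18) holds, and (20) proves (a).

(b) Fix an integer $q\ge6$, and put $s=\lfloor k/(2q)\rfloor$, $\rho=q/5$. For independent uniform $a,a'$, the sum in (21) has mean at most $3s/q$. By Hoeffding's inequality it exceeds $4s/q$ with probability at most $e^{-2s/q^2}$. A union bound gives $\lfloor e^{s/q^2}\rfloor\le2^k$ sets with pairwise overlaps at most $5s/q$. For large $n$, (18) then holds with $L=c'k$, where $c'>0$ depends only on $q$. Taking $q$ large in terms of $A$ in (20) proves (b).

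(c) Let $\mathcal S$ consist of all $k$ singletons, and put $\rho=k/2$, $L=1$. By (16) and (17), for some $j$ the rule misses the true density $f_{\{j\}}$ with probability at least $3/8$. In that event $B_{j,\{j\}}$ is unmatched, so that $R(f^*,\phi^{\{j\}})\gtrsim\eta$.

For this one criterion, select instead the $f_{\{l\}}$ with an empty hole and with $l$ nearest to $j$. Under $f_{\{i\}}$ we have $|l-j|\le|i-j|$, and each $l\ne i$ is selected with probability at most $1/\rho$. Since $2^{-j}\le2^{-|l-j|}$, (15) bounds the resulting error by a constant times $\eta2^{-|l-j|}$. Summing over $l$ gives $R_n(\phi^{\{j\}})\lesssim\eta/k$. As $\phi^{\{j\}}$ is a multiple of $\phi_{\alpha_j}$, this proves (c). ∎

The loss in (a) also occurs when neither the model nor the criterion varies with $n$.

**Corollary 2.** There is a countable model on $\mathbb R$ with the following property. For every sequence of estimates $g_n$ based on $n$ observations, some metric $\phi$ with $\pi=1/2$ satisfies

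$$\limsup_{n\to\infty}\frac{R(g_n,\phi)}{\sqrt{\log n}\;R_n(\phi)}>0.$$

**Proof.** Let $\mathcal F_i$ be the model of part (a) for $L=1$ and $n=n_i$, translated into $[2i,2i+2)$, and let $\mathcal F=\bigcup_i\mathcal F_i$. Choose $n_i$ increasing so fast that, for all $l<i$,

$$k_i\ge2k_l,\qquad\eta_is_i\le\eta_l,\qquad|\mathcal S_l|(1-\tau_l)^{n_i}\le\eta_i.$$

Let $S_i$ be the set given by (20) for $g_{n_i}$ and $\mathcal F_i$, and put $J=\bigcup_iS_i$. Then $R(g_{n_i},\phi^J)\gtrsim\eta_is_i$. Since $s_i\asymp\sqrt{\log n_i}$, it remains to show that $R_{n_i}(\phi^J)\lesssim\eta_i$.

For $S\in\mathcal S_l$ we have $\langle J\setminus S_l,S\rangle\le4$. The first observation identifies the component $\mathcal F_l$. If $l=i$, use the estimate leading to (19), noting that $s_i/\rho_i=13$. If $l>i$, use the translated $u$, whose error is $\lesssim\eta_ls_l\le\eta_i$ by (15). If $l<i$, select any member of $\mathcal F_l$ with an empty hole. It is wrong with probability at most $\eta_i$, and $D^J\le2$. ∎

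## 6 Nonmetric criteria

Fix $n\ge2$. Call $\phi$ *compatible with* $V$ if there is a finite $C$ such that every finite model has an estimate $g$, based on $n$ observations, with

$$R(g,V)\le CR_n(V)\qquad\text{and}\qquad R(g,\phi)\le CR_n(\phi).\tag{22}$$

By Corollary 1, the information divergence is compatible with $V$.

**Theorem 5.** A symmetric $\phi$ is compatible with $V$ if and only if it lies between two positive multiples of a metric function. Moreover, the Pearson function $(t-1)^2$ and all functions with $\phi(0)=\infty$ are incompatible with $V$.

**Proof.** By Lemma 1, the condition on a symmetric $\phi$ is equivalent to doubling. The profile of $V$ is $b$, and $\psi(b)/b$ is monotone. So sufficiency follows from Theorem 2.

Suppose now that (22) always holds with some $C\ge1$. Take $m$ disjoint cells of measure $\varepsilon$ and a further set of measure $1$. For distinct $x,y\in[0,1]$, let the density $f_i$ equal $x$ on cell $i$, $y$ on the other cells, and a constant on the further set.

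For small $\varepsilon$, with probability at least $1/2$ no observation falls in a cell. The conditional law of the sample given this event does not depend on $i$. Let $g_0$ be the conditional mean of $g$. Since $R_n(V)\le2\varepsilon|x-y|$, convexity gives $V(f_1,g_0)\le4C\varepsilon|x-y|$. Hence the average $y'$ of $g_0$ over some cell $i\ne1$ satisfies

$$|y'-y|\le\frac{4C|x-y|}{m-1}.$$

Convexity also gives $R(g,\phi)\ge D_\phi(f_i,g_0)/2\ge\varepsilon\Delta_\phi(x,y')/2$.

Compare $g$ with the fixed density equal to $z\in(0,1]$ on all cells and constant on the further set. By (22),

$$\Delta_\phi(x,y')\le2C\,[\Delta_\phi(x,z)+m\Delta_\phi(y,z)+\omega],\tag{23}$$

where $\varepsilon\omega$ is the error on the further set. For small $\varepsilon$, $\omega$ is bounded in terms of $\phi$ and $m$. If $\phi'(1)=0$, then $\omega\to0$ as $\varepsilon\to0$. We contradict (23) in three cases.

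*Let $\phi(0)=\infty$.* Take $y=1$, $m\ge8C+1$ and $0<x<z<1/(4C)$. Then $y'\ge1/2$, so the left side of (23) is at least $\phi(2x)/2$, while $\Delta_\phi(x,z)\le z\phi(2x)$. Let $x\to0$.

*Let $\phi$ be symmetric and not doubling, with $\phi(0)<\infty$.* Then $\psi(0.9b)/\psi(2b/3)$ is unbounded on $(0,1/2]$. Also $\phi'(1)=0$, as otherwise $\psi(b)$ would be comparable to $b$. Take $x=1-b$, $y=1$, $z=1-b/2$ and $m\ge40C+1$. As $\varepsilon\to0$, (23) gives $\psi(0.9b)\le2C(m+1)\psi(2b/3)$, a contradiction.

*Let $\phi(t)=(t-1)^2$.* Take $x=1$, $y=0$ and $z=m^{-1/2}$. For large $m$ the left side of (23) is at least $(m-1)/(16C)$, while the right side is at most $2C(2\sqrt m+\omega)$. Let $\varepsilon\to0$ and then $m\to\infty$. ∎

## 7 Appendix

**Theorem A1.** Let $\psi_\alpha$ be the profile of $\phi_\alpha$ and $\vartheta=\min(|\alpha|,1)$. Uniformly in $\alpha\in\mathbb R$ and $0<b\le1$,

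$$\frac{\psi_\alpha(b)}{\psi_\alpha(1)}\asymp\frac{b^2}{b+\vartheta}.$$

**Proof.** The case $\alpha=0$ is clear. If $\alpha\ge2$ or $\alpha\le-1$, then $\phi_\alpha(t)$ is a positive multiple of $(1+t)/2-((1+t^{1/\alpha})/2)^\alpha$. By the monotonicity of power means this lies between $(1-\sqrt t)^2/4$ and $(1-t)^2/(2+2t)$. For $t=1-b$ it therefore lies between $b^2/16$ and $b^2/2$.

For the remaining $\alpha$, differentiation shows that $\phi_\alpha''$ is a positive multiple of

$$w(t)=t^{-3/2}\Big(\cosh\frac{\ln t}{2\alpha}\Big)^{\alpha-2}.$$

So $\psi_\alpha(b)$ is proportional to $\Psi(b)=\int_0^b(b-r)w(1-r)\,dr$.

For $t\le1$ we have $w(t)\ge t^{2/\vartheta}$. Integrating over $r\le\min(b,\vartheta)/2$ gives $\Psi(b)\ge b\min(b,\vartheta)/16$. Further, $tw(t)\le t^{-1/2}$ if $1<\alpha<2$, and $tw(t)\le2t^{1/(2|\alpha|)-1/2}$ if $|\alpha|\le1$. Since $b-r\le b(1-r)$, both cases give $\Psi(b)\le4b\min(b,\vartheta)$. Division by $\Psi(1)\asymp\vartheta$ completes the proof. ∎

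**Proof of Lemma 2.** This is an instance of convex compactness (cf. Žitković (2010)), and we give the argument. Direct the indices $i=(\mathcal F',\Phi',\varepsilon)$ by inclusion of the sets and decrease of $\varepsilon$. Let $\mathcal A_i$ consist of the measurable functions $g(y;x)\ge0$ on $\mathbb R^d\times\mathbb R^{dN}$ which satisfy $\int g(y;x)\,dy\le1$ for almost all $x$, together with the risk bounds specified by $i$. These sets are nonempty, convex and decreasing in $i$. By Fatou's lemma they are closed under convergence almost everywhere.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{d(N+1)}$. The numbers $\lambda_i=\inf_{\mathcal A_i}\int e^{-g}d\gamma$ increase to some $\lambda\le1$. Choose $g_i\in\mathcal A_i$ with $\int e^{-g_i}d\gamma\le\lambda+\varepsilon_i$. For $j,l\ge i$ the midpoint of $g_j$ and $g_l$ belongs to $\mathcal A_i$, and therefore

$$\int\big(e^{-g_j/2}-e^{-g_l/2}\big)^2d\gamma\le2(\lambda+\varepsilon_i-\lambda_i).$$

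Thus the net $e^{-g_i/2}$ converges in $L_2(\gamma)$ to $e^{-g/2}$ for some $g$ with values in $[0,\infty]$. For every $i$, some sequence in $\mathcal A_i$ converges to $g$ almost everywhere, so $g\in\mathcal A_i$. After a change on a null set, $\bar g$ is an estimate, and (5) gives the stated bound. ∎
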